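# A Short Proof of Consistency of the Penalized Maximum Likelihood Estimator for Univariate Normal Mixtures

Claude

*Autonomous unpublished manuscript*

Running headline: Short proof for the penalized MLE

**ABSTRACT.** We give a short proof of the strong consistency theorem of Ciuperca, Ridolfi and Idier for i.i.d. samples from a finite mixture of univariate normal densities. The likelihood is multiplied by a positive factor $g(\sigma)$ for each component, and we need only that $g(\sigma)\le K\min(1,\sigma)$, which is weaker than the original assumptions. Consistency means that the distance to the set of parameters representing the true density tends to zero. The proof truncates each component in height and integrates by parts once. This bounds the penalized likelihood on the whole parameter space, with no partition or covering of that space. Asymptotic normality and efficiency follow when the true components are distinct, their weights are positive and $g$ is continuously differentiable.

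*Key words:* Hellinger distance, mixtures of normal distributions, penalized maximum likelihood, strong consistency.

## 1 Introduction

Normal mixtures have served as models for heterogeneous populations since at least Pearson (1894); see McLachlan and Peel (2000) for their applications. For a fixed number $p$ of components, write

$$h_\gamma(x)=\sum_{k=1}^p\pi_k f(x;\mu_k,\sigma_k),\qquad f(x;\mu,\sigma)=\frac1{\sqrt{2\pi}\,\sigma}\exp\Big\{-\frac{(x-\mu)^2}{2\sigma^2}\Big\}, \tag{1}$$

where $\gamma$ ranges over

$$\Gamma=\Big\{(\pi_k,\mu_k,\sigma_k)_{k\le p}:\ \pi_k\ge0,\ \sum_k\pi_k=1,\ \mu_k\in\mathbb R,\ \sigma_k>0\Big\}. \tag{2}$$

The observations $X_1,X_2,\dots$ are i.i.d. with density $h_0=h_{\gamma_0}$, for some $\gamma_0\in\Gamma$.

When $p\ge2$, a component can collapse onto one observation and send the likelihood to infinity (Kiefer and Wolfowitz, 1956; Day, 1969). The consistency argument of Wald (1949) therefore does not apply. Redner (1981) restricts the parameter to a compact set, and Hathaway (1985) bounds the ratios of the scales.

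Ridolfi and Idier (1999) instead penalize small scales. Ciuperca, Ridolfi and Idier (2003), cited below as CRI, state that the resulting estimator is strongly consistent and asymptotically efficient. They follow Wald's method on a compactification of $\Gamma$. Tanaka (2009) observes that their extended likelihood is discontinuous where one of the means becomes infinite.

Chen, Tan and Zhang (2008) give another proof, for a different class of penalties. They count the observations in short intervals, divide $\Gamma$ according to which scales are small, and treat the regions separately. Chen (2017) gives a streamlined account of this approach, and Chen and Tan (2009) take up the multivariate case.

Tanaka (2009, Theorem 2) treats a class containing the penalties of CRI, for location-scale mixtures of known order. His proof rests on the theorem of Tanaka and Takemura (2006) for scales bounded below by $\exp(-n^d)$, $0<d<1$. That theorem is itself proved by successive partitions and coverings of the parameter space.

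In this paper one inequality, valid on all of $\Gamma$, replaces these decompositions. The observation behind it is that the logarithm of a mixture has total variation $O(\log n)$ once each component is cut at height $n^4$ and $1/n$ is added. The Kolmogorov distance between the empirical and true distributions then controls the log-likelihood. The part that was cut off affects at most one observation per component, and the penalty pays for it.

Several ingredients are borrowed. Tanaka (2009) uses the minimal spacing of the sample to show that the penalty absorbs very narrow components. Tanaka and Takemura (2006) add a constant under the logarithm, and use a subsequence argument like that of Lemma 3.3. The integration by parts is the inequality of Koksma (1942/43). The passage from likelihood to Hellinger distance is standard (see van de Geer, 1993). Our contribution is the truncation and variation bound of Lemma 3.2, which we have not found in earlier treatments of this problem.

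## 2 Penalized Likelihood

The penalized likelihood is

$$f_n(\gamma)=\prod_{i=1}^n h_\gamma(X_i)\prod_{k=1}^p g(\sigma_k), \tag{3}$$

and a penalized maximum likelihood estimator (MLE) is a point of $\Gamma$ that maximizes it. The assumptions of CRI are:

1) $g(\sigma)/\sigma^m\to0$ as $\sigma\to0$, for every $m$;

2) $g$ maps $(0,\infty)$ onto $(0,G]$, with $G<\infty$;

3) $g$ increases near the origin;

4) $g$ is continuously differentiable.

For consistency we use only the following consequence of 2) and of 1) with $m=1$: for some finite $K$,

$$0<g(\sigma)\le K\min(1,\sigma)\qquad\text{for all }\sigma>0. \tag{A}$$

CRI also adjoin boundary points to $\Gamma$ and set $f_n=0$ there. Such points affect none of the statements below, so we work on $\Gamma$.

Define

$$C_0=\{\gamma\in\Gamma:h_\gamma=h_0\},\qquad d(\gamma)=\inf_{\gamma'\in C_0}\|\gamma-\gamma'\|,\qquad H^2(\gamma)=\int\big(\sqrt{h_\gamma}-\sqrt{h_0}\big)^2dx .$$

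We call $\gamma_0$ *nondegenerate* if its weights are positive and its pairs $(\mu_{0k},\sigma_{0k})$ are distinct.

Following Redner (1981), CRI identify $C_0$ with a single point. We take convergence to that point to mean $d(\gamma)\to0$. For nondegenerate $\gamma_0$, the set $C_0$ consists of the relabellings of $\gamma_0$ (Lemma 3.4), so this is convergence in the quotient topology. For degenerate $\gamma_0$ we still prove convergence in distance. Example 2 shows that Theorem 4.2 would then be false for the quotient topology taken literally.

## 3 Preliminary Results

Consistency rests on the first three lemmas. Let $F_n$ be the empirical distribution function and $F_0$ the true one. Besides the strong law and the Borel–Cantelli lemma, the only probabilistic tool is the inequality of Dvoretzky, Kiefer and Wolfowitz (1956), with the constant of Massart (1990):

$$\mathrm P\Big(\sup_x|F_n(x)-F_0(x)|>t\Big)\le2e^{-2nt^2},\qquad t>0. \tag{4}$$

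**Lemma 3.1** *Almost surely, for all large $n$,*

$$\min_{i<j\le n}|X_i-X_j|>n^{-4}\qquad\text{and}\qquad\sup_x|F_n(x)-F_0(x)|\le n^{-1/3}. \tag{5}$$

**Proof.** Let $M=\sup h_0$. The first property fails with probability at most $\binom n2\,2Mn^{-4}\le Mn^{-2}$. By (4), the second fails with probability at most $2\exp(-2n^{1/3})$. Both bounds are summable. ◊

The next lemma is deterministic and is the main step.

**Lemma 3.2** *If (A) and (5) hold, then for every $\gamma\in\Gamma$,*

$$\frac1n\log f_n(\gamma)\le\int h_0\log\Big(h_\gamma+\frac1n\Big)dx+\frac{p\log K}{n}+\frac{2p\log(1+n^5)}{n^{1/3}}. \tag{6}$$

**Proof.** Put $a_k=\pi_kf(\cdot\,;\mu_k,\sigma_k)$ and

$$b_k=\min(a_k,n^4),\qquad r_k=\max(1,a_k/n^4),\qquad b=\frac1n+\sum_{k=1}^p b_k .$$

Since $a_k=b_kr_k$ and every $r_k\ge1$, we have $h_\gamma\le b\prod_kr_k$.

The set $\{r_k>1\}=\{a_k>n^4\}$ is an interval, and its length is at most $n^{-4}$ because $\int a_k\le1$. By (5) it contains at most one observation. As $a_k\le1/\sigma_k$, it follows that

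$$g(\sigma_k)\prod_{i=1}^nr_k(X_i)\le g(\sigma_k)\max(1,1/\sigma_k)\le K .$$

Hence

$$f_n(\gamma)\le K^p\prod_{i=1}^n b(X_i). \tag{7}$$

Each function $\log(1/n+b_k)$ is monotone on either side of $\mu_k$, and its values lie in an interval of length $\log(1+n^5)$. Therefore

$$\int\frac{|b'|}{b}\,dx\le\sum_{k=1}^p\int\frac{|b_k'|}{1/n+b_k}\,dx\le2p\log(1+n^5).$$

The function $\log b$ is bounded, continuous and piecewise smooth. Integration by parts and (5) give

$$\frac1n\sum_{i=1}^n\log b(X_i)-\int h_0\log b\,dx=\int(F_0-F_n)\frac{b'}b\,dx\le\frac{2p\log(1+n^5)}{n^{1/3}}. \tag{8}$$

Now (6) follows from (7), (8) and $b\le h_\gamma+1/n$. ◊

**Lemma 3.3** *If $\gamma_m\in\Gamma$ and $H(\gamma_m)\to0$, then $d(\gamma_m)\to0$.*

**Proof.** By passing to subsequences, we may assume that the coordinates of $\gamma_m$ have limits $\pi_k^*,\mu_k^*,\sigma_k^*$ in $[-\infty,\infty]$. Let $J$ be the set of $k$ with $(\mu_k^*,\sigma_k^*)\in\mathbb R\times(0,\infty)$. Since

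$$f(x;\mu,\sigma)\le\min\Big\{\frac1\sigma,\ \frac1{|x-\mu|},\ \frac{\sigma}{(x-\mu)^2}\Big\},$$

a component with $k\notin J$ tends to zero at every $x\ne\mu_k^*$. Thus, almost everywhere,

$$h_{\gamma_m}\to q=\sum_{k\in J}\pi_k^*f(\cdot\,;\mu_k^*,\sigma_k^*).$$

Fatou's lemma gives $\int(\sqrt q-\sqrt{h_0})^2=0$, so $q=h_0$. Integrating this identity shows that $\pi_k^*=0$ for $k\notin J$.

In $\gamma_m$, replace all the weights, and the pairs $(\mu_k,\sigma_k)$ with $k\in J$, by their limits. The resulting point lies in $C_0$, and its distance to $\gamma_m$ tends to zero. ◊

Two further lemmas serve to describe $C_0$, to invert the information matrix and to show that a maximizer exists. The first uses the ordering idea of Teicher (1963).

**Lemma 3.4** *Suppose that finitely many distinct pairs $(\mu_k,\sigma_k)$ and polynomials $q_k$ satisfy $\sum_kq_k(x)f(x;\mu_k,\sigma_k)\equiv0$. Then every $q_k$ is zero. In particular, if $\gamma_0$ is nondegenerate, $C_0$ consists of its $p!$ relabellings.*

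**Proof.** Otherwise, among the indices with $q_k\ne0$, choose the largest $\sigma_k$, breaking ties by the largest $\mu_k$. Divide the identity by that normal density and let $x\to+\infty$. All other terms tend to zero, so $q_k(x)\to0$, which is a contradiction.

With constant polynomials, this shows that $h_\gamma=h_0$ forces the two mixing measures to coincide. If the true one has $p$ atoms, $\gamma$ is a relabelling of $\gamma_0$. ◊

**Lemma 3.5** *Under 1), 2) and 4), $f_n$ attains its maximum on $\Gamma$ for every sample.*

**Proof.** With $s=\min_k\sigma_k$ we have $f_n(\gamma)\le G^{p-1}g(s)s^{-n}$. By 1), there is $s_0>0$ such that $f_n(\gamma)\ge f_n(\gamma_0)$ implies $s\ge s_0$.

Choose $\tau$ with $g(\tau)=G$, and set $c=\min_if(X_i;X_1,\tau)\le1/\tau$. If $\sigma_k>1/c$, replacing $(\mu_k,\sigma_k)$ by $(X_1,\tau)$ does not decrease $f_n$. Neither does moving $\mu_k$ to the nearest point of $[\min_iX_i,\max_iX_i]$. So it suffices to maximize over the compact set where all means lie in this interval and all scales lie in $[s_0,1/c]$. On that set $f_n$ is continuous. ◊

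## 4 Main results

The statements are numbered like their counterparts in CRI.

**Theorem 4.1** *Assume (A). Almost surely, there is a sequence $\varepsilon_n\to0$ such that, for all large $n$,*

$$\frac1n\log\frac{f_n(\gamma)}{f_n(\gamma_0)}\le-H^2(\gamma)+\varepsilon_n\qquad\text{for all }\gamma\in\Gamma. \tag{9}$$

*Consequently, for every $S\subset\Gamma$ with $\inf_Sd>0$,*

$$\sup_{\gamma\in S}\frac{f_n(\gamma)}{f_n(\gamma_0)}\to0\qquad\text{almost surely}. \tag{10}$$

*If $\gamma_0$ is nondegenerate, (10) holds in particular for $S=\{\gamma:\min_k\sigma_k<\eta\}$, with any $0<\eta<\min_k\sigma_{0k}$.*

**Proof.** The function $h_0$ is bounded and $\sqrt{h_0}$ is integrable, so $h_0\log h_0$ is integrable. By the strong law, almost surely,

$$\frac1n\log f_n(\gamma_0)\to\int h_0\log h_0\,dx .$$

The inequalities $\log t\le2(\sqrt t-1)$ and $\sqrt{u+v}\le\sqrt u+\sqrt v$ give

$$\int h_0\log\frac{h_\gamma+1/n}{h_0}\,dx\le2\int\sqrt{h_0h_\gamma}\,dx-2+\frac2{\sqrt n}\int\sqrt{h_0}\,dx=-H^2(\gamma)+\frac2{\sqrt n}\int\sqrt{h_0}\,dx .$$

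Together with Lemmas 3.1 and 3.2, these two displays prove (9), since none of the error terms depends on $\gamma$.

If $\inf_Sd>0$, then $\inf_SH>0$ by Lemma 3.3, and (10) follows. For the last set $S$, Lemma 3.4 gives $\inf_Sd\ge\min_k\sigma_{0k}-\eta$. ◊

**Theorem 4.2** *Assume (A), and let $\gamma_0$ be any point of $\Gamma$. Let $\bar\gamma_n\in\Gamma$ be functions of the sample with $f_n(\bar\gamma_n)\ge\rho f_n(\gamma_0)$ for some $\rho>0$ and all $n$. Then, almost surely, $H(\bar\gamma_n)\to0$ and $d(\bar\gamma_n)\to0$.*

**Proof.** By (9), $H^2(\bar\gamma_n)\le\varepsilon_n-n^{-1}\log\rho\to0$. Apply Lemma 3.3. ◊

Lemma 3.5 and the case $\rho=1$ give the consistency theorem of CRI.

**Corollary 4.1** *Under 1)–4), a penalized MLE exists, and every choice $\bar\gamma_n$ of it satisfies $d(\bar\gamma_n)\to0$ almost surely. If $\gamma_0$ is nondegenerate, then $\bar\gamma_n\to\gamma_0$ almost surely after relabelling.*

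The limiting distribution now follows from the classical expansion of the score, which we include for completeness. Eliminate $\pi_p$, so that $\gamma$ has $3p-1$ coordinates. Write $\ell(x;\gamma)=\log h_\gamma(x)$ and

$$I(\gamma_0)=\mathrm E\big[\nabla\ell(X_1;\gamma_0)\nabla\ell(X_1;\gamma_0)^t\big].$$

**Theorem 4.3** *Assume (A) and 4), and let $\gamma_0$ be nondegenerate. Let $\bar\gamma_n$ be a measurable penalized MLE, labelled so as to be nearest to $\gamma_0$. Then $I(\gamma_0)$ is invertible and*

$$\sqrt n(\bar\gamma_n-\gamma_0)=I(\gamma_0)^{-1}\frac1{\sqrt n}\sum_{i=1}^n\nabla\ell(X_i;\gamma_0)+o_{\mathrm P}(1)\ \xrightarrow{\ \mathcal L\ }\ \mathcal N\big(0,I(\gamma_0)^{-1}\big).$$

*Thus $\bar\gamma_n$ is asymptotically efficient.*

**Proof.** Take a small closed ball $B$ around $\gamma_0$ on which all weights and scales are positive. Each parameter derivative of $\pi_kf(x;\mu_k,\sigma_k)$ of order $j\le3$ equals that function times a polynomial in $x$ of degree at most $2j$, with coefficients bounded on $B$. Hence the derivatives of $\ell$ of orders one to three are bounded on $B$ by $C(1+x^6)$. Also, $\int h_\gamma=1$ may be differentiated twice under the integral sign, which gives

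$$\mathrm E\,\nabla\ell(X_1;\gamma_0)=0,\qquad-\mathrm E\,\nabla^2\ell(X_1;\gamma_0)=I(\gamma_0).$$

Consider a null vector of $I(\gamma_0)$, with components $u_k,v_k,w_k$ along $\pi_k,\mu_k,\sigma_k$, and put $u_p=-\sum_{k<p}u_k$. The derivative of $h_\gamma$ at $\gamma_0$ in this direction vanishes identically. With $z_k=(x-\mu_{0k})/\sigma_{0k}$, this reads

$$\sum_{k=1}^p\Big[u_k+\frac{\pi_{0k}}{\sigma_{0k}}\big\{v_kz_k+w_k(z_k^2-1)\big\}\Big]f(x;\mu_{0k},\sigma_{0k})\equiv0 .$$

By Lemma 3.4 the vector is zero, so $I(\gamma_0)$ is invertible.

By Theorem 4.2, almost surely $\bar\gamma_n\to\gamma_0$, so $\nabla\log f_n(\bar\gamma_n)=0$ for large $n$. The gradient of $\sum_k\log g(\sigma_k)$ is bounded on $B$. Therefore

$$J_n\sqrt n(\bar\gamma_n-\gamma_0)=\frac1{\sqrt n}\sum_{i=1}^n\nabla\ell(X_i;\gamma_0)+O(n^{-1/2}),$$

where

$$J_n=-\frac1n\sum_{i=1}^n\int_0^1\nabla^2\ell\big(X_i;\gamma_0+t(\bar\gamma_n-\gamma_0)\big)\,dt .$$

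The bound on third derivatives and the strong law give $J_n\to I(\gamma_0)$ almost surely. The central limit theorem and Slutsky's lemma finish the proof. ◊

## 5 Remark on generalization

The penalty may depend on $n$ and may vanish. Suppose that

$$0\le g_n(\sigma)\le K_n\min(1,\sigma),\qquad\log K_n=o(n),\qquad\log g_n(\sigma_{0k})=o(n)\quad(k\le p).$$

Then the proofs of Theorems 4.1 and 4.2 apply with $K_n$ in place of $K$. This covers the normal case of Theorem 2 of Tanaka (2009). It also covers the constraint $\sigma_k\ge c_n$ whenever $c_n\to0$ and $\log c_n=o(n)$: take for $g_n$ the indicator of $[c_n,\infty)$, and $K_n=1/c_n$. For normal components this includes the theorem of Tanaka and Takemura (2006).

For a fixed positive $g$ and $p\ge2$, condition (A) is necessary for $f_n$ to be bounded. Take equal weights, $(\mu_1,\sigma_1)=(X_1,\sigma)$, and all other components standard normal. Then

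$$f_n(\gamma)\ge c\,g(\sigma)\max(1,1/\sigma),$$

with $c>0$ independent of $\sigma$. If (A) fails, $f_n$ is thus unbounded for every sample.

## 6 Examples

**Example 1.** The inverted gamma penalty $g(\sigma)\propto\sigma^{-2\beta}\exp(-\alpha/\sigma^2)$, with $\alpha,\beta>0$, satisfies 1)–4). So does the much milder $g(\sigma)=\exp\{-(\log\sigma)^2\}$. All the results of Section 4 apply to both.

The second penalty lies outside the conditions of Chen, Tan and Zhang (2008) and Chen and Tan (2009). These require the log-penalty to be at most a positive multiple of $(\log n)^2\log\sigma$ when $\sigma$ is of order $1/n$ or smaller.

**Example 2.** This example explains our two provisos about degenerate $\gamma_0$. Let $p=2$ and $h_0=f(\cdot\,;0,1)$, with $\sigma_{01}=\sigma_{02}=1$.

First, $C_0$ contains points with $\pi_2=0$ and $\sigma_2$ arbitrarily small. At such a point, $f_n(\gamma)/f_n(\gamma_0)$ is a positive constant. Nondegeneracy therefore cannot be dropped from the last sentence of Theorem 4.1. The hypothesis $\gamma_0\notin S$ in Theorem 4.1 of CRI has to be understood as $C_0\cap S=\emptyset$.

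Second, let $\gamma_n$ be the parameter of

$$\Big(1-\frac1{2n}\Big)f(\cdot\,;0,1)+\frac1{2n}f(\cdot\,;n,1).$$

Then $f_n(\gamma_n)/f_n(\gamma_0)\ge(1-1/(2n))^n\ge1/2$ for every sample, and $d(\gamma_n)\to0$. However, the set $\{\gamma_n:n\ge1\}$ is closed and disjoint from $C_0$. Its complement is a neighbourhood of $C_0$ that the sequence never enters. For degenerate $\gamma_0$, convergence in Theorem 4.2 must therefore be understood in distance and not in the quotient topology.

## 7 Concluding remarks

The consistency proof consists of Lemmas 3.1–3.3 and the short deductions of Theorems 4.1 and 4.2. It uses no earlier consistency theorem, and it treats small scales, large scales, distant means and redundant components by the same inequality (9). Compactness enters only in the deterministic passage from densities to parameters and in the existence of a maximizer.

The integration by parts uses the order of the real line, and we make no claim about multivariate mixtures.
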